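# Averaging the Replies Is Suboptimal: Tight Round Bounds for Distributed Stochastic Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a leading principal component from $m$ machines that hold $n$ i.i.d. points each, in the model of Garber, Shamir and Srebro. A central machine broadcasts a vector, and every machine replies with its local covariance matrix times that vector. Let $\kappa$ be the ratio of the squared radius of the data to the eigengap. Their algorithm averages the replies and matches the centralized estimator in $\tilde O((\kappa^2/n)^{1/4})$ rounds. We determine the optimal number of rounds up to logarithmic factors. If the replies are averaged, it is $\min\{\kappa^{1/3},(\kappa^2/n)^{1/5}\}$. If they are kept separate, it is $\min\{n,\kappa^{2/7},(\kappa^2/n)^{1/5}\}$. Thus their bound of $m^{1/4}$ rounds improves to $m^{1/5}$ and no further, and averaging loses a polynomial factor whenever $n$ is polynomially smaller than $\kappa^{4/7}$. The faster algorithm builds a preconditioner from the disagreement between the machines. The matching lower bound uses a distribution for which this disagreement is uninformative. It holds for all randomized protocols in the model, with no span assumption.

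## 1 Introduction

The first principal component of a distribution $\mathcal D$ on $\mathbb R^d$ is the leading eigenvector $v_1$ of $X=\mathbb E_{x\sim\mathcal D}[xx^\top]$. Suppose that $\|x\|^2\le b$, that $X$ has eigengap $\delta$, and write $\kappa=b/\delta$. The leading eigenvector of an empirical covariance matrix is a good estimate of $v_1$ once the sample size is a large multiple of $\kappa^2$.

Garber, Shamir and Srebro [10] asked how much communication is needed to match this estimate when the sample is spread over $m$ machines, with $n$ points each. In their multi-round algorithm, machine 1 broadcasts a query $q$, machine $i$ replies with $\hat X_iq$, where $\hat X_i$ is its empirical covariance, and machine 1 averages the replies. With $\hat X_1$ as a preconditioner, $\tilde O((\kappa^2/n)^{1/4})$ rounds suffice. They gave no lower bound on the number of rounds.

Their model allows more than their algorithm uses, since machine 1 receives all $m$ replies. The deviations of the replies from their average look like sampling noise, but they carry information. Each sample contributes a matrix of rank one, so
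$$\mathbb E\big[(xx^\top q)(xx^\top q')^\top\big]=\mathbb E\big[(x^\top q)(x^\top q')\,xx^\top\big]. \tag{1}$$
The scatter of the replies to two queries therefore reveals an entire $d\times d$ matrix, which is a reweighted version of $X$. In this work we determine how many rounds this information saves.

With $T$ queries there are about $T^2$ weight functions in (1). We show that some computable combination of them behaves like the constant function 1. This yields a preconditioner with the Frobenius-norm accuracy of $T^2$ local samples, however small $n$ is. We also show that no protocol in the model does substantially better, even if it uses higher moments of the replies and the local leading eigenvectors.

Later work analyzed the averaging of local projections [9], extended preconditioning to several components [5], quantized the messages [1], and studied a few rounds of subspace iteration [13]. The iterative methods among these average the replies. We know of no earlier round lower bound for the model of [10].

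The round lower bounds of Arjevani and Shamir [2] for convex problems make a span assumption and do not cover i.i.d. data. Matrix-vector lower bounds [3, 4, 7, 17] concern a single oracle with no side information. Here the algorithm starts with a sample of its own, and each query returns $m$ vectors. Our hard instances build on the Wishart argument of Braverman, Hazan, Simchowitz and Woodworth [4], and most of the work goes into these two differences.

## 2 Preliminaries

### 2.1 Notation and problem setting

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For an orthogonal projection $P$, let $P^\perp=I-P$. The symbols $c,C$, with or without subscripts, denote positive universal constants.

A distribution is *admissible* if $\|x\|^2\le b$ almost surely and $\lambda_1(X)-\lambda_2(X)\ge\delta$. The parameters $b,\delta,m,n$ are known, and $\kappa=b/\delta\ge1$. Let $\hat X=\frac1m\sum_i\hat X_i$, with leading eigenvector $\hat v_1$.

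Machine 1 knows its own sample and may perform any randomized computation in exact arithmetic. In each round it broadcasts one vector $q$. We distinguish two models.

- **Averaged replies.** Machine 1 receives $\hat Xq$. The multi-round algorithm of [10] works in this model.
- **Separate replies.** Machine 1 receives $\hat X_1q,\dots,\hat X_mq$. It is also given a leading eigenvector of every $\hat X_i$ for free, drawn uniformly from the unit sphere of the leading eigenspace. This is the communication model of [10], with their unbiased sign convention.

A broadcast and its replies count as one round here and as two in [10]. Our algorithms do not use the local eigenvectors.

#### 2.1.1 The centralized solution

As in [10], we work in the regime where the centralized guarantee is meaningful:
$$mn\ge1600\kappa^2. \tag{2}$$
We have $\mathbb E\|\hat X-X\|_F^2\le b^2/(mn)$. So with probability $0.99$, the matrix $\hat X$ has eigengap at least $\delta/2$, and the Davis–Kahan theorem gives $1-(\hat v_1^\top v_1)^2=O(\kappa^2/(mn))$.

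We say that a protocol *solves the problem* if it outputs a unit vector $w$ with $1-(w^\top\hat v_1)^2\le\epsilon$. Polynomially small $\epsilon$ matches the centralized error. We put $L=\ln(mn)$, and $\tilde O$ hides powers of $\ln(dmn/\epsilon)$.

### 2.2 Informal statement of main results and previous algorithms

Define
$$R_{\rm av}=\min\{\kappa^{1/3},(\kappa^2/n)^{1/5}\},\qquad R_{\rm sep}=\min\{n,\kappa^{2/7},(\kappa^2/n)^{1/5}\}.$$

| Method | Replies | Rounds |
|---|---|---|
| Distributed Lanczos [10] | averaged | $\tilde O(\sqrt{\lambda_1/\delta})$ |
| Preconditioned shift-and-invert [10] | averaged | $\tilde O((\kappa^2/n)^{1/4})$ |
| Theorems 1 and 3 | averaged | $\tilde\Theta(R_{\rm av})$ |
| Theorems 2 and 4 | separate | $\tilde\Theta(R_{\rm sep})$ |

*Table 1: Rounds needed to match the centralized error. Expressions smaller than 1 should be read as 1.*

#### 2.2.1 Main results

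**The exponent is 1/5.** By (2), both quantities are at most $m^{1/5}$. When $mn=\Theta(\kappa^2)$ and $n\ge m^{2/5}$, both are of order $m^{1/5}$.

**Separate replies save rounds.** For $\kappa^{2/7}\le n\le\kappa^{4/7}$, the optimal number of rounds is $\kappa^{2/7}$, regardless of $n$. For example, at $n=\kappa^{1/3}$ the algorithm of [10] takes $\kappa^{5/12}$ rounds, the best averaging algorithm takes $\kappa^{1/3}$, and ours takes $\kappa^{2/7}$.

**Scope of the lower bounds.** They apply even to finding $w$ with $(w^\top v_1)^2\ge1/2$, and they depend on $m$ only through $L$. They do not cover protocols that send different queries to different machines or allow arbitrary messages.

#### 2.2.2 Previous algorithms

Lemma 1 below is a variant of the preconditioned shift-and-invert method of [10]. Combining low-rank approximation with a Krylov method is also a known idea. It gives the exponent $1/3$ of Bakshi, Clarkson and Woodruff [3], and it underlies the rates of Liu et al. [14] for Hessians of bounded Schatten norm. Theorem 1 applies this idea to $\hat X$ and to $\hat X-\hat X_1$. The main new contributions are the preconditioner of Section 3.2 and the two lower bounds.

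## 3 Multi-round Algorithms based on Frobenius-norm Hints

In this section we rescale so that $b=1$ and $\delta=1/\kappa$. A *hint* is a symmetric matrix that is known to machine 1 and close to $\hat X$.

### 3.1 Averaged replies

**Lemma 1.** *Suppose $\hat X$ has eigengap at least $\delta/2$, and machine 1 knows a hint $H$ and a number $\mu\ge\delta$ with $\|H-\hat X\|\le\mu$. Then $O\big(\sqrt{\mu/\delta}\,\ln^2\frac{2d\mu}{\delta\epsilon}\big)$ averaged rounds solve the problem with probability $0.99$.*

*Proof.* Let $\theta=\lambda_1(H)+2\mu$ and $F=\theta I-H\succeq2\mu I$. Since $\theta-\lambda_1(\hat X)\in[\mu,3\mu]$, the matrix $(\theta I-\hat X)^{-1}$ has leading eigenvector $\hat v_1$, norm at least $1/(3\mu)$, and relative eigengap at least $\delta/(7\mu)$. The truncated Neumann series
$$B=\sum_{j<t}\big(F^{-1}(\hat X-H)\big)^jF^{-1}$$
is symmetric, positive definite, and within $2^{-t}/\mu$ of $(\theta I-\hat X)^{-1}$. One product with $B$ costs at most $t$ rounds.

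For a suitable $t=O(\ln\frac{2\mu}{\delta\epsilon})$, the relative eigengap of $B$ is $\Omega(\delta/\mu)$, and its leading eigenvector is within angle $\sqrt\epsilon/2$ of $\hat v_1$. The Lanczos method finds that eigenvector to the same accuracy with $O(\sqrt{\mu/\delta}\ln\frac{2d\mu}{\delta\epsilon})$ products [15]. ∎

**Lemma 2** ([11, Theorem 10.6], with target rank and oversampling both $r$). *Let $\Delta$ be symmetric with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $r\ge2$. With $4r$ products by $\Delta$, one can compute a projection $P$ and the matrix $\Delta P$ such that*
$$\mathbb E\|P^\perp\Delta\|\le3\sigma_{r+1}+4\Big(\frac1r\sum_{j>r}\sigma_j^2\Big)^{1/2}.$$

If $2r>d$, we simply take $P=I$. The bound is at most $7\|\Delta\|_F/\sqrt r$ in general, and at most $7/r$ if $\Delta\succeq0$ has trace at most 1. Note that $\Delta P$ determines $\Delta-P^\perp\Delta P^\perp$.

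**Lemma 3.** *Suppose $\hat X$ has eigengap at least $\delta/2$, and machine 1 knows $H$ and $\eta=O(1)\cdot\mathrm{polylog}(dmn)$ with $\|H-\hat X\|_F\le\eta$. Then $\tilde O(1+(\eta\kappa)^{2/5})$ averaged rounds solve the problem with probability $0.98$.*

*Proof.* Apply Lemma 2 to $\Delta=\hat X-H$. With probability $0.99$, the hint $H+\Delta-P^\perp\Delta P^\perp$ has spectral error at most $700\eta/\sqrt r$. By Lemma 1, the total number of rounds is $\tilde O(r+(\eta\kappa)^{1/2}r^{-1/4})$. Take $r=\lceil(\eta\kappa)^{2/5}\rceil+1$. ∎

**Theorem 1.** *For every admissible distribution, $\tilde O(1+R_{\rm av})$ averaged rounds solve the problem with probability at least $3/4$.*

*Proof.* Since $\mathbb E\|\hat X_1-\hat X\|_F^2\le1/n$, with probability $0.99$ Lemma 3 applies to $H=\hat X_1$ and $\eta=10/\sqrt n$. This gives the term $(\kappa^2/n)^{1/5}$.

Alternatively, Lemma 2 applied to $\hat X$ gives a hint with spectral error $O(1/r)$. By Lemma 1 the total is $\tilde O(r+\sqrt{\kappa/r})$, and we take $r=\lceil\kappa^{1/3}\rceil+1$. ∎

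### 3.2 A hint from the disagreement between machines

**Algorithm 1** (input: an integer $T\ge2$).

1. Draw independent $\Gamma,\Gamma'\in\mathbb R^{d\times T}$ with i.i.d. $N(0,1/T)$ entries, and broadcast their $2T$ columns.
2. Let $m'=\lfloor m/2\rfloor$ and $D_j=\hat X_{2j-1}-\hat X_{2j}$. For $\Theta\in\mathbb R^{T\times T}$ and $M=\Gamma\Theta\Gamma'^\top$, define
$$\hat K(\Theta)=\frac1{m'}\sum_{j=1}^{m'}\Big(\frac n2D_jMD_j+\hat X_{2j-1}M\hat X_{2j}\Big).$$
3. Choose $\hat\Theta$ to minimize $\|\Gamma^\top(\hat X-\hat K(\Theta))\Gamma'\|_F$ subject to $\|\Theta\|_F\le T$.
4. Return the symmetric part $H$ of $\hat K(\hat\Theta)$.

Every quantity here can be computed from the replies $\hat X_i\Gamma$ and $\hat X_i\Gamma'$. By (1), $\hat K(\Theta)$ is an unbiased estimate of
$$K(\Theta)=\mathbb E[(x^\top Mx)\,xx^\top].$$
Step 3 makes $K(\hat\Theta)$ agree with $X$ on a $T\times T$ sketch. The next lemma shows that this forces agreement everywhere. Its proof, in the style of ridge leverage score sampling [6], is in Appendix A.

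**Lemma 4.** *Let $x$ be a random vector in the unit ball. Let $u=Ux$ for a fixed matrix $U$ with at most $\max\{d,T\}$ rows, and let $\lambda=\|\mathbb E[uu^\top]\|$. With probability $0.99$ over $\Gamma$, every square-integrable function $r(x)$ satisfies*
$$\|\mathbb E[r\,ux^\top]\|_F^2\le2\|\mathbb E[r\,ux^\top]\Gamma\|_F^2+\frac{C\lambda\ln^2(dT)}T\,\mathbb E[r^2].$$

**Lemma 5.** *Suppose $\|X\|=O(1/T)$, $m\ge2$ and $T^4=O(m)$. With probability $0.96$, Algorithm 1 returns $H$ with $\|H-X\|_F=O(\ln(dT)/T)$.*

*Proof.* **Sampling error.** Let $U,V\in\{I,\Gamma,\Gamma'\}$ and condition on $\Gamma,\Gamma'$. Centered i.i.d. vectors satisfy $\mathbb E\|\sum_{a\le n}\xi_a\|^4\le3n^2\mathbb E\|\xi_1\|^4$. Hence
$$n^2\,\mathbb E\|U^\top D_jV\|_F^4+\mathbb E\|U^\top\hat X_iV\|_F^4\le C\,\mathbb E_x\big[\|U^\top x\|^4\|V^\top x\|^4\big],$$
and the right side has mean $O(1)$ over $\Gamma,\Gamma'$.

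A map $\Theta\mapsto B\Theta B'$ has Hilbert–Schmidt norm $\|B\|_F\|B'\|_F$. So $\hat K-K$ and $\Gamma^\top(\hat K-K)\Gamma'$ are averages of $m'$ conditionally independent centered linear maps, each with mean squared norm $O(1)$. By Markov's inequality, with probability $0.99$ the following holds simultaneously for all $\|\Theta\|_F\le T$:
$$\|\hat K(\Theta)-K(\Theta)\|_F+\|\Gamma^\top(\hat K(\Theta)-K(\Theta))\Gamma'\|_F+\|\Gamma^\top(\hat X-X)\Gamma'\|_F=O(T/\sqrt m)=O(1/T). \tag{3}$$

**The residual is small on the sketch.** Put $\phi(x)=\Gamma^\top xx^\top\Gamma'$ and $r_\Theta=1-\langle\Theta,\phi\rangle$. Then
$$\mathbb E[r_\Theta\,xx^\top]=X-K(\Theta),\qquad\mathbb E[r_\Theta\,\phi]=\Gamma^\top(X-K(\Theta))\Gamma'.$$
Let $\Theta^*$ minimize $\mathbb E[r_\Theta^2]+T^{-2}\|\Theta\|_F^2$. Comparison with $\Theta=0$ gives $\|\Theta^*\|_F\le T$, and stationarity gives $\mathbb E[r_{\Theta^*}\phi]=T^{-2}\Theta^*$.

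By (3) and Step 3, the function $r=r_{\hat\Theta}$ therefore satisfies $\|\mathbb E[r\phi]\|_F=O(1/T)$. Also,
$$\mathbb E[r^2]=\mathbb E[r]-\langle\hat\Theta,\mathbb E[r\phi]\rangle\le\sqrt{\mathbb E[r^2]}+O(1),$$
so $\mathbb E[r^2]=O(1)$.

**The residual is small everywhere.** Gordon's inequality gives $\mathbb E\|X^{1/2}\Gamma\|\le\|X\|^{1/2}+(\operatorname{Tr}X/T)^{1/2}$. So $\|\Gamma^\top X\Gamma\|=O(1/T)$ with probability $0.99$. Apply Lemma 4 first with $u=x$ and the sketch $\Gamma$, and then with $u=\Gamma^\top x$ and the sketch $\Gamma'$. We obtain
$$\|X-K(\hat\Theta)\|_F^2\le4\|\mathbb E[r\phi]\|_F^2+O\big(T^{-2}\ln^2(dT)\big)\,\mathbb E[r^2].$$
Together with (3), this proves the lemma. ∎

### 3.3 Putting it all together

**Theorem 2.** *For every admissible distribution, $\tilde O(1+R_{\rm sep})$ rounds with separate replies solve the problem with probability at least $3/4$.*

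*Proof.* Theorem 1 gives the term $(\kappa^2/n)^{1/5}$.

For the term $n$, broadcast the columns of a Gaussian matrix $\Gamma\in\mathbb R^{d\times n}$. Each $\hat X_i$ has rank at most $n$, so almost surely $\hat X_i=\hat X_i\Gamma(\Gamma^\top\hat X_i\Gamma)^\dagger\Gamma^\top\hat X_i$.

In the remaining case $n\le\kappa^{4/7}$, so (2) gives $m\ge1600\kappa^{10/7}$. Let $T=\lceil\kappa^{2/7}\rceil+1$, and split the machines into two halves. Apply Lemma 2 with $r=T$ to the average covariance of the first half. With probability $0.98$, this gives a projection $P$ with $\|P^\perp XP^\perp\|=O(1/T)$. All machines answer these queries, so $\hat XP$ is known as well.

The data of the second half are independent of $P$. Run Algorithm 1 on their projected points $P^\perp x$, by projecting both queries and replies. Lemma 5 gives $H$ with $\|H-P^\perp XP^\perp\|_F=O(\ln(dT)/T)$.

With probability $0.99$ we have $\|\hat X-X\|_F=O(1/T)$, and then the hint $H+\hat X-P^\perp\hat XP^\perp$ has Frobenius error $O(\ln(dT)/T)$. Lemma 3 finishes in $\tilde O((\kappa/T)^{2/5})=\tilde O(\kappa^{2/7})$ further rounds. ∎

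## 4 Lower Bounds

We construct distributions with $b/\delta\le\kappa$ in dimension $k$ or $2k$. Rescaling and padding with zeros makes them admissible.

### 4.1 A Wishart prior that tolerates side information

Let $k$ exceed a large constant, let $G\in\mathbb R^{k\times(k-1)}$ be standard Gaussian, and put $\beta=1/400$. Let $A$ have density proportional to
$$\exp\big(\tfrac{\beta k}2\|A\|_F^2\big)\,\mathbf 1\{\|A\|\le20\}$$
with respect to the law of $GG^\top/k$. Let $v$ be a unit null vector of $A$. Let
$$Y=A+(\beta k)^{-1/2}Z,$$
where $Z$ is an independent standard Gaussian vector in the Frobenius space of symmetric matrices. The exponential factor in the prior is chosen to cancel a term in the likelihood of $Y$.

The matrix $Y$ will stand in for the sample of machine 1. Indeed, suppose a linear map $\mathcal M$ satisfies
$$\|\mathcal M\|^2\le\beta k\sigma^2. \tag{4}$$
Adding independent $N(0,\sigma^2I-\mathcal M\mathcal M^*/(\beta k))$ noise to $\mathcal MY$ then produces a sample of $N(\mathcal MA,\sigma^2I)$.

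Put $T=\lfloor k/1000\rfloor$. A *query algorithm* sees $Y$ and independent randomness. It adaptively chooses orthonormal vectors $q_1,\dots,q_T$, learning $Aq_t$ after choosing $q_t$. Gram–Schmidt shows that orthonormality is no restriction.

**Lemma 6.**

1. *With probability $0.99$, the second smallest eigenvalue of $A$ is at least $c_0/k^2$.*
2. *There is a function $\Phi(A,Y,q_1,\dots,q_T)\in[-1,1]$ such that $\mathbb E\Phi=0$ for every query algorithm. Moreover, for arbitrary random orthonormal $q_1,\dots,q_T$, and any $w$ in their span with $\|w\|\le1$,*
$$\Pr\big((w^\top v)^2\ge\tfrac12\big)\le0.034+2\,\mathbb E\Phi. \tag{5}$$

We will need the exact identity $\mathbb E\Phi=0$, because we will integrate it against a signed measure.

*Proof.* With probability $1-e^{-\Omega(k)}$ we have $\|Z\|\le2\sqrt k$, and hence $\|Y\|\le60$. Fix such a $Y$. Its likelihood is proportional to $\exp(\beta k\langle Y,A\rangle-\frac{\beta k}2\|A\|_F^2)$. So, given $Y$, the matrix $A$ has the law of
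$$\tfrac1k\Sigma^{1/2}GG^\top\Sigma^{1/2}\quad\text{conditioned on }\|A\|\le20,\qquad\Sigma=(I-2\beta Y)^{-1}.$$
Here $\frac23I\preceq\Sigma\preceq2I$.

We have $\|G\|^2\le5k$ with probability $1-e^{-\Omega(k)}$. Thus the conditioning is negligible, and the event $\mathcal G=\{\|Y\|\le60,\ \|A\|\le10\}$ has probability at least $0.99$. Part 1 follows from the bound $\Pr(\sigma_{\min}(G)\le t/\sqrt k)\le Ct$ [8].

For part 2, first drop the conditioning on $\|A\|\le20$. Let $Q=(q_1,\dots,q_t)$ and
$$A_t=AQ(Q^\top AQ)^\dagger Q^\top A,$$
so that $0\preceq A_t\preceq A$. Let $V$ be the orthogonal complement of the columns of $\Sigma^{1/2}Q$. Given the history after $t$ queries,
$$A=A_t+\tfrac1k\Sigma^{1/2}W\Sigma^{1/2}, \tag{6}$$
where $W$ is a standard Wishart matrix on $V$ with $k-t-1$ degrees of freedom. This is the argument of [4], and it follows by induction on $t$. A new query reveals one column of $W$ in a suitable basis. The corresponding Schur complement is an independent Wishart matrix with one dimension and one degree of freedom fewer.

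The null vector $u$ of $W$ in $V$ is uniform on the unit sphere of $V$. Both terms of (6) are positive semidefinite, so the projection of $\Sigma^{1/2}v$ onto $V$ is a multiple of $u$. Also $\Sigma^{-1/2}q_{t+1}\in V$. Therefore
$$(q_{t+1}^\top v)^2\le2\,(u^\top\Sigma^{-1/2}q_{t+1})^2,$$
and the right side has conditional mean at most $3/(k-t)$.

Let $\mathcal G_t=\{\|Y\|\le60,\ \|A_t\|\le10\}$, which contains $\mathcal G$. On $\mathcal G_t$, the event $\|A\|\le20$ has probability at least $1/2$ under (6). Restoring the conditioning, we get
$$\psi_t:=\mathbf 1_{\mathcal G_t}\,\mathbb E\big[(q_{t+1}^\top v)^2\mid\text{history}\big]\le12/k.$$
By (6), $\psi_t$ is a function of $(Y,Q,AQ,q_{t+1})$ that does not depend on the algorithm. We set it to zero if $Q^\top AQ$ is singular. Define
$$\Phi=\sum_{t=0}^{T-1}\big(\mathbf 1_{\mathcal G_t}(q_{t+1}^\top v)^2-\psi_t\big).$$
Then $\mathbb E\Phi=0$ for every query algorithm. For any orthonormal sequence, $\Phi+0.012\ge0$ always, and $\Phi+0.012\ge(w^\top v)^2$ on $\mathcal G$. Markov's inequality gives (5). ∎

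### 4.2 Lower bound for averaged replies

**Theorem 3.** *Suppose $R_{\rm av}\ge CL$ and $d\ge R_{\rm av}$. For every protocol with at most $cR_{\rm av}$ averaged rounds, there is an admissible distribution on which its output satisfies $\Pr((w^\top v_1)^2\ge1/2)\le1/10$.*

*Proof.* Let $k=\lfloor c_1R_{\rm av}\rfloor$ and $\alpha=c_2\sqrt{k/(n+k)}$, with $c_2\le1/20$ small. Given $A$, draw
$$x=(I-\alpha A)z+z',\qquad z,z'\sim N(0,I_k)\text{ independent},$$
and replace $x$ by $0$ if $\|x\|^2>b:=4k$.

Before truncation, the covariance is $I+(I-\alpha A)^2$. On the event of Lemma 6(1), it has leading eigenvector $v$ and eigengap at least $\alpha c_0/k^2$. Truncation occurs with probability at most $e^{-k/8}$ and changes the covariance by $O(e^{-k/16})$. Since $k$ is a large multiple of $L$, this is less than a quarter of the eigengap.

The distribution is invariant under the reflection $I-2vv^\top$, so $v$ remains exactly the leading eigenvector. The ratio of $b$ to the eigengap is $O(k^{5/2}\sqrt{n+k})$, which is at most $\kappa$ for small $c_1$.

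With probability $0.99$ no sample is truncated, so we analyze the untruncated data. We turn the protocol into a query algorithm.

*Machine 1.* Draw its vectors $z_1,\dots,z_n$. With probability $0.99$, the map $\mathcal MA=(-\alpha Az_a)_{a\le n}$ has squared norm at most $C\alpha^2(n+k)\le\beta k$. By (4) with $\sigma=1$, its sample can be generated from $Y$.

*The other machines.* Draw all their vectors $z_a,z_a'$. One query to $A$ gives every number
$$x_a^\top q=z_a^\top(I-\alpha A)q+z_a'^\top q.$$
A second query, at $\sum_a(x_a^\top q)z_a$, gives $\sum_a(x_a^\top q)x_a$. So one averaged round costs two queries.

Append the output $w$ as a last query. For small $c$, at most $T$ queries are used. By Lemma 6, the success probability averaged over $A$ is at most $0.034+0.02$. Some $A$ in the event of Lemma 6(1) therefore has success probability at most $1/10$. ∎

### 4.3 Lower bound for separate replies

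**Theorem 4.** *Suppose $R_{\rm sep}\ge CL^3$ and $d\ge R_{\rm sep}$. For every protocol with at most $cR_{\rm sep}/L^2$ rounds of separate replies, there is an admissible distribution on which its output satisfies $\Pr((w^\top v_1)^2\ge1/2)\le1/10$.*

We want a distribution whose second moment depends on $A$, but whose higher moments, up to order about $L$, do not. We obtain it by mixing several scales with extrapolation weights. Moment matching of this kind is familiar from minimax lower bounds [20]. Gaussian samples will mask the unmatched moments, and a block of decoys will absorb the local eigenvectors.

#### 4.3.1 The construction

Set
$$J=\lceil C_1L\rceil,\quad k=\Big\lfloor\frac{c_1R_{\rm sep}}{L^2}\Big\rfloor,\quad b=C_0k,\quad\sigma^2=\frac{C_2J(n+k^2)}k,\quad\alpha=\frac{c_2}{J^{7/2}\sigma}.$$
The constants are fixed in the order $C_0,C_2,c_2,C_1,c_1$, followed by those in the theorem. We may assume
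$$20J\le k\le\frac n{2500J},\qquad\alpha^2\le c_2^2J^{-8}\min\Big\{\frac1k,\frac kn\Big\}. \tag{7}$$

For $l=1,\dots,J$, let
$$s_l=\frac{l^2}{J^2},\qquad\omega_l=2(-1)^{l-1}\binom{2J}{J+l}\Big/\binom{2J}J.$$
Then $|\omega_l|\le2$, and
$$\sum_{l=1}^J\omega_l\,p(s_l)=p(0)\quad\text{for every polynomial }p\text{ of degree less than }J. \tag{8}$$
Indeed, (8) says that the $2J$-th finite difference of $l\mapsto p(l^2/J^2)$ vanishes.

A *signal sample* is generated as follows. Draw $l$ uniformly and $z\sim N(0,I_k)$. Put
$$\xi=\langle A,zz^\top-I\rangle,\qquad y\sim N(\xi,\sigma^2),\qquad\theta_l=\frac{\alpha J\omega_l}{2s_l}.$$
Output $\sqrt{s_l}\,z$ with probability $\frac12-\theta_ly$, clipped to $[0,1]$. Otherwise output $0$.

The clipping has little effect. Standard moment bounds for Gaussian quadratic forms give $\|\xi\|_{L^{2J}}\le C(\sqrt J\|A\|_F+J\|A\|)\le C\sqrt{Jk}$. Since $|\theta_l|\le\alpha J^3$ and $\sigma\ge\sqrt k$, we get $\|\theta_ly\|_{L^{2J}}\le1/8$ for small $c_2$. Hence clipping changes the acceptance probability by at most $4^{-J}$ in $L^2$.

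We have $\mathbb E[\xi zz^\top]=2A$ and $\sum_l\omega_l=1$. A signal sample therefore has second moment $\frac{\bar s}2I-\alpha A$, up to an error of norm $O(4^{-J})$, where $\bar s$ is the mean of the $s_l$.

Let $\lambda=\frac13(1+\bar s/2)$, $\delta_0=\alpha c_0/(6k^2)$ and $\lambda'=\lambda-2\delta_0$. The distribution $\mathcal D_A$ on $\mathbb R^k\oplus\mathbb R^k$ has four types of samples.

- *Mask*, with probability $1/3$: a $N(0,I_k)$ vector in the first block.
- *Signal*, with probability $1/3$: a signal sample in the first block.
- *Decoy $j$*, with probability $\lambda'/b$ for each $j\le k$: the vector $\pm\sqrt b\,e_j$ in the second block, with a random sign.
- *Zero*, with the remaining probability.

Finally, samples of squared norm greater than $b$ are replaced by zero.

The covariance of $\mathcal D_A$ is within $O(e^{-J})$ of $(\lambda I-\frac\alpha3A)\oplus\lambda'I$. Since $\delta_0\ge cn^{-7}$, this error is below $\delta_0/4$. On the event of Lemma 6(1), the eigengap is thus at least $\delta_0$. The leading eigenvector is exactly $(v,0)$, by reflection invariance as before. Moreover,
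$$b/\delta_0=O\big(J^4k^{5/2}\sqrt{n+k^2}\big)\le\kappa$$
for small $c_1$.

#### 4.3.2 Hiding the signal from the scatter of the replies

For finite signed measures on symmetric $k\times k$ matrices, products denote convolutions and $\|\cdot\|_1$ is the total variation norm. Write $[S]$ for the point mass at $S$. Let $\mathsf W_N$ be the law of a sum of $N$ independent matrices $zz^\top$ with $z\sim N(0,I_k)$. Let $\rho_A$ be the law of $xx^\top$ for an untruncated signal sample.

**Lemma 7.** *For all $n/4\le n_0\le n$ and $0\le n_1\le n$, there is a finite signed measure $\chi$, not depending on $A$, such that for all symmetric $A$ with $\|A\|\le20$,*
$$\Big\|\mathsf W_{n_0}\,\rho_A^{\,n_1}-\int[S+tA]\,d\chi(S,t)\Big\|_1\le\frac1{1000m}.$$

The proof is in Appendix B. The lemma is useful because a product with $S+tA$, for known $S$ and $t$, reveals no more than the same product with $A$.

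*Proof of Theorem 4.* Draw $A$ from the prior and the data from $\mathcal D_A$. Give machine 1 the number of samples of each type on every machine. These counts are independent of $A$. We make four changes to the experiment, each costing at most $0.01$ in the probability of success.

**(a) Remove the truncation.** It affects some sample with probability at most $mn\,e^{-k/8}$.

**(b) Generate the sample of machine 1 from $Y$.** Only the numbers $y_a$ of its signal samples depend on $A$. They have law $N(\mathcal MA,\sigma^2I)$, where $\mathcal MA=(\langle A,\Xi_a\rangle)_a$ and $\Xi_a=z_az_a^\top-I$.

For symmetric $M$ we have $\mathbb E\langle M,\Xi_a\rangle^2=2\|M\|_F^2$. Also $\|\Xi_a\|_F^2\le5k^2$, except with probability $e^{-k/8}$. The matrix Chernoff bound [18] gives $\|\mathcal M\|^2\le C(n+k^2\ln k)$ with probability $0.99$. This implies (4) for large $C_2$.

**(c) Replace the local eigenvectors by those of the second block.** Each $\hat X_i$ is block diagonal. The first block of a sample is sub-Gaussian with a universal constant. So the first block of $\hat X_i$ has norm at most $\lambda+C_3\sqrt{k/n}$, except with probability $2e^{-k}$ [19]. Here $C_3$ does not depend on $C_0$.

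The second block is diagonal, with entries $bN_j/n$, where $N_j\sim\mathrm{Bin}(n,\lambda'/b)$ counts decoy $j$. Each entry has mean $\lambda'\ge\lambda-\sqrt{k/n}$ and standard deviation at least $c\sqrt{C_0k/n}$. Choose $C_0$ so that this standard deviation exceeds $(C_3+1)\sqrt{k/n}$.

By (7), $\mathbb EN_j$ is large. The Berry–Esseen theorem then shows that each entry exceeds $\lambda+C_3\sqrt{k/n}$ with probability at least $0.1$. Multinomial counts are negatively associated [12], so no entry does so with probability at most $0.9^k$. A union bound over the machines justifies the change. After it, the eigenvectors of machines $2,\dots,m$ are functions of the counts and independent randomness.

**(d) Ignore all replies if some machine has fewer than $n/4$ mask samples.** This has probability at most $m\,e^{-n/72}$.

In the modified experiment, let $q_1,\dots,q_T$ be obtained by orthonormalizing the first blocks of the queries and of the output, and completing to $T$ vectors. This is possible for small $c$. We claim that $\mathbb E\Phi\le0.002$.

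Condition on the counts. In case (d) the protocol is already a query algorithm, so $\Phi$ has mean zero. Otherwise, let $S_i$ be the first block of $n\hat X_i$. Given $A$, the matrices $S_2,\dots,S_m$ are independent of each other and of everything machine 1 initially knows. Their laws have the form in Lemma 7.

Replace each law by its signed approximation. Since $|\Phi|\le1$, this changes $\mathbb E\Phi$ by at most
$$\big(1+\tfrac1{1000m}\big)^m-1\le0.002.$$
The measures $\chi$ do not depend on $A$. By Fubini's theorem, the new value of $\mathbb E\Phi$ is a signed integral of its values in experiments where $S_i=S_i'+t_iA$, for *fixed* $(S_i',t_i)_{i\ge2}$. (The protocol is extended arbitrarily to replies on which it is undefined.)

In each such experiment, one query to $A$ simulates all the replies of a round. The protocol is then a query algorithm, and $\Phi$ has mean exactly zero by Lemma 6. This proves the claim.

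By (5), the original protocol succeeds with probability at most $0.04+0.034+0.004<0.08$, averaged over $A$. Some $A$ in the event of Lemma 6(1) therefore has success probability at most $1/10$. ∎

**Remark.** The three terms of $R_{\rm sep}$ correspond to three constraints on the hard instance, whose eigengap relative to $b$ is of order $\alpha/k^3$. The mask must have full rank, which requires $k\lesssim n$. The acceptance probabilities must stay in $[0,1]$, which requires $\alpha\lesssim k^{-1/2}$. The sample of machine 1 must be only weakly informative, which requires $\alpha\lesssim\sqrt{k/n}$. Theorem 2 shows that none of these can be relaxed by a polynomial factor in the range where it is binding.

## References

[1] F. Alimisis, P. Davies, B. Vandereycken, D. Alistarh. Distributed principal component analysis with limited communication. NeurIPS, 2021.

[2] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.

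[3] A. Bakshi, K. Clarkson, D. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. STOC, 2022.

[4] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[5] X. Chen, J. D. Lee, H. Li, Y. Yang. Distributed estimation for principal component analysis: an enlarged eigenspace analysis. JASA, 2022.

[6] M. Cohen, C. Musco, C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA, 2017.

[7] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[8] A. Edelman. Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl., 1988.

[9] J. Fan, D. Wang, K. Wang, Z. Zhu. Distributed estimation of principal eigenspaces. Ann. Statist., 2019.

[10] D. Garber, O. Shamir, N. Srebro. Communication-efficient algorithms for distributed stochastic principal component analysis. ICML, 2017. arXiv:1702.08169.

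[11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[12] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. Ann. Statist., 1983.

[13] Z. Li, X. Zhang, W. Zhou. Few-round distributed principal component analysis: closing the statistical efficiency gap by consensus. arXiv:2503.03123, 2025.

[14] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.

[15] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NIPS, 2015.

[16] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. Ann. Statist., 2018.

[17] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

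[18] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

## A Proofs Omitted from Section 3

### A.1 Proof of Lemma 4

Let $\mathcal V\subset L^2$ be the span of the functions $x_ax_{a'}$, which has dimension at most $d^2$. Projecting $r$ onto $\mathcal V$ preserves $\mathbb E[r\,ux^\top]$ and does not increase $\mathbb E[r^2]$. So we may assume $r\in\mathcal V$.

Define linear maps on $\mathcal V$ by $B_ar=\mathbb E[r\,x_au]$. For a unit vector $w$,
$$\sum_a\|B_a^*w\|^2\le\mathbb E[\|x\|^2(u^\top w)^2]\le\lambda.$$
For $\|M\|_F=1$ we have $\mathbb E(u^\top Mx)^2\le\mathbb E\|M^\top u\|^2\le\lambda$. By Cauchy–Schwarz,
$$\sum_a\|B_ar\|^2=\|\mathbb E[r\,ux^\top]\|_F^2\le\lambda\,\mathbb E[r^2]. \tag{9}$$

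Let $g\sim N(0,I_d)$, $B_g=\sum_ag_aB_a$ and $F_g=B_g^*B_g$. The tail bound for matrix Gaussian series [18] gives
$$\Pr(\|F_g\|>t)\le(d^2+d+T)\,e^{-t/(2\lambda)}.$$
Put $\ell=\ln(dT)$ and $R=C\lambda\ell$. The truncation $F_g'=F_g\mathbf 1\{\|F_g\|\le R\}$ then has mean $F'\succeq\mathbb EF_g-(\lambda/T)I$.

Let $C'$ be a large constant. If $T<C'\ell$, the lemma follows from (9). Otherwise let $\tau=C'R\ell/T$, and let $g_1,\dots,g_T$ be the columns of $\sqrt T\,\Gamma$. The independent positive semidefinite operators
$$(F'+\tau I)^{-1/2}(F'_{g_t}+\tau I)(F'+\tau I)^{-1/2}$$
have mean $I$ and norm at most $2T/(C'\ell)$. By the matrix Chernoff bound [18], their average is at least $I/2$, except with probability $d^2e^{-C'\ell/16}\le0.01$. On this event,
$$\mathbb EF_g\preceq\frac2T\sum_{t}F_{g_t}+\Big(\tau+\frac\lambda T\Big)I.$$
Evaluating both quadratic forms at $r$ gives the lemma. ∎

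## B Proofs Omitted from Section 4

### B.1 Proof of Lemma 7

Let $\gamma=N(0,I_k)$. For $s\in(0,1]$, let $\Lambda_s$ be the image of the signed measure $\frac{\xi}{2s}\,d\gamma(z)$ under $z\mapsto szz^\top$. Put $\Lambda=\sum_l\omega_l\Lambda_{s_l}$. Let $\rho_\circ$ be the law of $s_lzz^\top$ for uniform $l$, which does not depend on $A$. Since $\mathbb E\xi=0$, the clipping estimate of Section 4.3.1 gives
$$\big\|\rho_A-\big(\tfrac12\rho_\circ+\tfrac12[0]-\alpha\Lambda\big)\big\|_1\le2\cdot4^{-J}. \tag{10}$$
Let $N=\lfloor n/(8J)\rfloor$, so that $N\ge300k$ by (7). Let $f=\mathsf W_N$, which we identify with its density.

**Step 1: $f\Lambda_s$ is nearly a polynomial in $s$.** We use a second-moment calculation of the kind used for spiked models [16].

Let $h_{(s)}\in L^2(\gamma)$ be the density, with respect to $\gamma$, of the image of $\frac\xi{2s}d\gamma$ under $z\mapsto\sqrt sz$. A Gaussian integral gives
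$$\mathbb E\big[h_{(s)}(z)\,e^{a^\top z-\|a\|^2/2}\big]=\tfrac12(a^\top Aa)\,e^{(s-1)\|a\|^2/2}.$$
Hence $h_{(s)}=\sum_{j\ge0}(s-1)^jh_j$. Here $h_j$ is the element of the Hermite chaos of order $2j+2$ whose transform is $\frac12(a^\top Aa)\|a\|^{2j}/(2^jj!)$.

An element of the chaos of order $i$ with transform $\langle\mathsf T,a^{\otimes i}\rangle$, for a symmetric tensor $\mathsf T$, has squared norm $i!\,\|\mathsf T\|_F^2$. The density of $N(0,(1+t)I_k)$ with respect to $\gamma$ has transform $e^{t\|a\|^2/2}$ and squared norm $(1-t^2)^{-k/2}$. Comparing coefficients, the transform $\|a\|^{2j}/(2^jj!)$ corresponds to squared norm $\prod_{i<j}(k+2i)/(2^jj!)$. Symmetrization does not increase the norm of a tensor, so
$$\|h_j\|_{L^2}^2\le\frac{(2j+2)(2j+1)}4\,\|A\|_F^2\;\frac{\prod_{i<j}(k+2i)}{2^jj!}.$$

Let $\Omega\in\mathbb R^{(N+1)\times k}$ be standard Gaussian, and let $u,u'$ be independent uniform unit vectors in $\mathbb R^{N+1}$. For fixed $u$, the matrix $\Omega^\top\Omega$ is the sum of $(\Omega^\top u)(\Omega^\top u)^\top$ and an independent matrix with law $f$. Thus $f\Lambda_s$ is the image, under $\Omega\mapsto\Omega^\top\Omega$, of the signed density $\mathbb E_uh_{(s)}(\Omega^\top u)$. It follows that
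$$f\Lambda_s=\sum_{j\ge0}(s-1)^j\nu_j,\qquad\|\nu_j\|_1^2\le\|\mathbb E_uh_j(\Omega^\top u)\|_{L^2}^2=\mathbb E(u^\top u')^{2j+2}\,\|h_j\|_{L^2}^2.$$
We have $\mathbb E(u^\top u')^{2j+2}=\prod_{i\le j}\frac{1+2i}{N+1+2i}$ and $\|A\|_F^2\le400k$. Therefore
$$\|\nu_j\|_1^2\le C(j+1)^3\prod_{i=0}^j\frac{k+2i}{N+1+2i}.$$

For $i<k$, the $i$-th factor is at most $3k/N\le0.01$. For $i\ge k$, its inverse is at least $1+\frac{N-k}{3i}\ge(1+1/i)^{10}$. So for $j\ge k$ the product is at most $(3k/N)^k(k/(j+1))^{10}$. Summing over $j$ and using $J\le k$, we get
$$\sum_{j\ge0}\|\nu_j\|_1\le C\sqrt{k/N},\qquad\sum_{j\ge J}\|\nu_j\|_1\le Ce^{-J}. \tag{11}$$

**Step 2: $\Lambda$ acts on $f$ as a derivative.** The density $f(S)\propto\det(S)^{(N-k-1)/2}e^{-\operatorname{Tr}S/2}\mathbf 1\{S\succ0\}$ is continuously differentiable, with integrable gradient. Write $\partial_A$ for the derivative in direction $A$. As $s\to0$, dominated convergence gives the following limit in $L^1$:
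$$f\Lambda_s=\mathbb E\Big[\frac\xi2\cdot\frac{f(\cdot-szz^\top)-f}s\Big]\longrightarrow-\frac12\mathbb E[\xi\,\partial_{zz^\top}f]=-\partial_Af.$$
Apply (8) to the polynomial $\sum_{j<J}(s-1)^j\nu_j$, and bound the remainder by (11). This gives
$$\|\partial_Af\|_1\le C\sqrt{k/N},\qquad\|f\Lambda+\partial_Af\|_1\le CJe^{-J}. \tag{12}$$
Let $g=f^2=\mathsf W_{2N}$. Since $\partial_A^2g$ is the convolution of $\partial_Af$ with itself, Taylor's formula yields
$$\|g[tA]-g+t\,\partial_Ag\|_1\le Ct^2k/N\qquad\text{for all real }t. \tag{13}$$

**Step 3: from one signal sample to many.** Let $t_0=\min\{\alpha,e^{-J}\}$, and define
$$\bar\rho=\tfrac12\rho_\circ+\tfrac12[-2\alpha A],\qquad\Delta=\rho_A-\bar\rho,$$
$$\tilde\Delta=\tfrac12\big([0]-[-2\alpha A]\big)-\frac\alpha{t_0}\big([t_0A]-[0]\big).$$
In $g\tilde\Delta$, the first-order terms of (13) cancel. By (7),
$$\|g\tilde\Delta\|_1\le C\alpha^2k/N\le\frac1{20n}.$$
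By (10), (12) and (13),
$$\|g(\Delta-\tilde\Delta)\|_1\le CJe^{-J}\le\frac1{20n}.$$
In particular, $\|g\Delta\|_1\le1/(10n)$.

Taylor's formula in the commutative convolution algebra gives
$$\rho_A^{\,n_1}=\sum_{j<J}\binom{n_1}j\Delta^j\bar\rho^{\,n_1-j}+\binom{n_1}J\Delta^J\int_0^1J(1-t)^{J-1}(\bar\rho+t\Delta)^{n_1-J}\,dt,$$
where terms with a zero binomial coefficient are omitted. The integral is a probability measure, because $\bar\rho+t\Delta$ is a convex combination of $\bar\rho$ and $\rho_A$.

Since $n_0\ge2NJ$, we can write $\mathsf W_{n_0}=g^J\,\mathsf W_{n_0-2NJ}$. After convolution with $\mathsf W_{n_0}$, each factor $\Delta$ can be paired with its own copy of $g$. The remainder term then has norm at most $(n\|g\Delta\|_1)^J\le10^{-J}$. Replacing $\Delta$ by $\tilde\Delta$ in the other terms costs at most
$$\sum_{j\ge1}n^j\,j\,(10n)^{-(j-1)}\|g(\Delta-\tilde\Delta)\|_1\le CnJe^{-J}.$$
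For large $C_1$, the two errors sum to at most $1/(1000m)$. What remains is
$$\mathsf W_{n_0}\sum_{j<J}\binom{n_1}j\tilde\Delta^j\,\bar\rho^{\,n_1-j}.$$
This is a finite linear combination of convolutions of point masses $[tA]$ with probability measures. The coefficients, the values of $t$ and these probability measures do not depend on $A$. It therefore has the form $\int[S+tA]\,d\chi(S,t)$, as required. ∎
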